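# Opportunity loss under jumps: a sharp threshold at two periods per asset

Claude

*Autonomous unpublished manuscript*

## Abstract

For $N$ independent assets observed over $p=\alpha N$ periods, replica analysis of risk minimization under constraints of budget and expected return gives the opportunity loss $\kappa=\alpha/(\alpha-1)$. We ask whether any distribution of the return rates gives a smaller loss. The standardized returns may have any common law, depending on $N$ if desired, whose mean absolute deviation stays bounded away from zero. This class includes markets with rare jumps.

We prove that, as $N\to\infty$, the value $\alpha/(\alpha-1)$ is the least possible in this class if and only if $\alpha\ge2$. For $\alpha\ge 2$ it is attained exactly under Lindeberg's condition. For every $1<\alpha<2$, suitable one-sided jumps give a strictly smaller loss. The proof rests on a variational formula for quadratic forms of the inverse sample covariance matrix and on two sharp inequalities for Bernstein functions. We also show that jumps can rescale the two legs in the Pythagorean theorem of the Sharpe ratio by different factors, and that for $2<\alpha<3$ they can lower the out-of-sample risk of the optimal portfolio.

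## I. Introduction

An investor who follows Markowitz [1] minimizes a risk computed from a finite record of returns. When the number of assets is comparable to the length of the record, the minimum lies well below the minimal expected risk. Their ratio, the opportunity loss, is usually computed for Gaussian returns. Since real returns have jumps, it is important to know on which side the Gaussian answer errs.

**Table I.** Related studies.

| Researchers | Returns | Target |
|---|---|---|
| Pafka and Kondor [2], Kan and Smith [3] | Gaussian | minimal risk, sample frontier |
| Shinzato [4] | independent, arbitrary means and variances | opportunity loss, Sharpe ratio (replica analysis) |
| El Karoui [5] | elliptical | underestimation of risk |
| Mourtada [6] | general | trace of the inverse sample covariance |
| Benaych-Georges and Cabanal-Duvillard [7], Zitelli [8] | exploding moments, Lévy increments | limiting spectrum |
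| Bai *et al.* [9], Fan *et al.* [10], Ma and Misiakiewicz [11] | fixed entry law, or concentrated quadratic forms | quadratic forms of the resolvent |

Among the studies in Table I, Pafka and Kondor [2] and Kan and Smith [3] treated the Gaussian market. Shinzato [4] allowed arbitrary means and variances. He found that the opportunity loss is $\alpha/(\alpha-1)$ whatever their distribution, and he derived a Pythagorean relation among three Sharpe ratios. His calculation retains only the first two moments of the returns.

Two results suggest that this value should be a universal lower bound. El Karoui [5] showed that elliptical returns make the underestimation of risk worse than Gaussian returns do. Mourtada [6] showed that the Gaussian law asymptotically minimizes the expected trace of the inverse of the whitened sample covariance matrix.

The minimal risk, however, is determined by quadratic forms of the inverse in the directions of the constraints. Such forms reduce to spectral quantities for a fixed entry law [9], and also when quadratic forms of the observations concentrate [10,11]. Jumps that carry a positive share of the variance destroy this concentration. For such entries the limiting spectrum is known [7,8], but we shall see that it does not determine the opportunity loss.

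In this paper we compute the missing quadratic form and optimize it over the law of the returns. For independent assets with a common standardized law whose mean absolute deviation does not vanish, the Gaussian value is a lower bound precisely when $\alpha\geq 2$. To our knowledge, neither the question nor this threshold has appeared before.

Section II gives the model and the main theorem. Section III gives the limit formula. Section IV discusses the Sharpe ratio and proves the lower bound, and Section V constructs the markets that violate it. Section VI concludes. The two longer proofs are in the appendices.

## II. Model setting

We use the model of Ref. [4]. The return rate of asset $i\le N$ in period $\mu\le p$ is $r_i+\sqrt{v_i}\,\xi_{i\mu}$, and $p/N\to\alpha\in(1,\infty)$. We assume the following throughout.

**(A1)** The pairs $(r_i,v_i)$ are i.i.d. with a fixed law and are independent of the $\xi_{i\mu}$. Writing $\langle\cdot\rangle$ for the average under this law, we have $v>0$, $\langle v^{-1}\rangle<\infty$ and $\langle v^{-1}r^2\rangle<\infty$. The variable $r$ is not constant.

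**(A2)** For each $N$, the $\xi_{i\mu}$ are i.i.d. with mean $0$ and variance $1$. Their law may depend on $N$, and $E|\xi|\ge c$ for a constant $c>0$.

Dependence on $N$ is needed to describe events that affect each asset only a bounded number of times in the record, as when a Lévy process is sampled ever more finely over a fixed horizon [8]. The bound on $E|\xi|$ excludes returns that are almost always negligible compared with their standard deviation.

Put $Z=\{\xi_{i\mu}/\sqrt N\}$, $J_{ij}=\sqrt{v_iv_j}\,(ZZ^{\rm T})_{ij}$ and $\vec e=(1,\dots,1)^{\rm T}$. The investment risk and the feasible set are

$$
\mathcal H(\vec w)=\tfrac12\vec w^{\rm T}J\vec w,\qquad 
\mathcal W=\{\vec w:\ \vec w^{\rm T}\vec e=N,\ \vec w^{\rm T}\vec r=NR\},
$$

where $R$ is fixed. Averaging over $\xi$ gives the expected risk $\bar{\mathcal H}(\vec w)=\frac p{2N}\sum_iv_iw_i^2$. Let $\vec w^*$ minimize $\mathcal H$ on $\mathcal W$, and define

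$$
\varepsilon=\frac{\mathcal H(\vec w^*)}N,\qquad 
\varepsilon^{\rm OR}=\min_{\mathcal W}\frac{\bar{\mathcal H}}N,\qquad
\varepsilon'=\frac{\bar{\mathcal H}(\vec w^*)}N,\qquad 
\kappa=\frac{\varepsilon^{\rm OR}}{\varepsilon}.
$$

These quantities are well defined with probability tending to one, and their limits below are limits in probability. According to Ref. [4], both $\kappa$ and the relative out-of-sample risk $\varepsilon'/\varepsilon^{\rm OR}$ tend to $\alpha/(\alpha-1)$. Our aim is the following theorem.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) Suppose that $\alpha\ge2$, or that $\alpha>1$ and the law of $\xi$ is symmetric. Then*

$$
\kappa\ \ge\ \frac{\alpha}{\alpha-1}-o_P(1).
$$

*Moreover, $\kappa\to\alpha/(\alpha-1)$ if and only if Lindeberg's condition holds, that is, $E[\xi^2;|\xi|>\epsilon\sqrt N]\to0$ for every $\epsilon>0$.*

*(ii) For every $1<\alpha<2$, there are a market satisfying (A1) and (A2) and a coefficient $R$ for which $\kappa$ converges to a constant strictly below $\alpha/(\alpha-1)$.*

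## III. Cavity analysis

The distribution of the variance among jump sizes is the probability measure

$$
\nu_N(B)=E[\xi^2;\ \xi/\sqrt N\in B].
$$

By compactness, every subsequence has a further subsequence along which $\nu_N$ converges weakly on $[-\infty,\infty]$. We therefore assume that $\nu_N\to\nu$. Lindeberg's condition says that $\nu=\delta_0$. For $s\ge0$, let

$$
\psi(s)=\int_{\mathbb R}\frac{1-e^{-sz^2}}{z^2}\,\nu(dz),\qquad 
k(s)=\int_{\mathbb R}\frac{1-e^{-sz^2}}{z}\,\nu(dz),
$$

with the integrands extended continuously to $z=0$. Note that $|k(s)|\le\sqrt s$, and that $k=0$ when $\nu$ is symmetric.

For $\eta>0$, consider independent random variables $G\in(0,1/\eta]$ and $P\in(0,1]$ satisfying

$$
\begin{aligned}
a(s)&:=E\,e^{-s/G}=e^{-\eta s-\Phi(s)},&\qquad \Phi(s)&=\alpha E\,\psi(sP),\\
b(t)&:=E\,e^{-t/P}=e^{-t-\Psi(t)},& \Psi(t)&=E\,\psi(tG).
\end{aligned}\tag{1}
$$

Equations of this type for the diagonal of a resolvent are familiar from sparse and Lévy matrices [12,13]. They do not involve the signs of the jumps. The signs enter through the following quadratic form. Write

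$$
[F]=\int_0^\infty F(t)\,b(t)\,dt ,
$$

and, for integrable functions $W,W'$ of $G$, set

$$
f_W(s)=E\big(WG^{-1}e^{-s/G}\big),\qquad K_W(t)=E\big(Wk(tG)\big),
$$

$$
\mathcal E(W,W')=\int_0^\infty\frac{f_Wf_{W'}}{a}\,ds+\alpha\,[K_WK_{W'}].
$$

The value $\mathcal E(W,W)=+\infty$ is allowed.

**Theorem 2.** *Assume (A1), (A2) and $\nu_N\to\nu$. For each $\eta>0$, Eq. (1) determines the laws of $G$ and $P$ uniquely. There is an integrable function $U$ of $G$ such that*

$$
\mathcal E(W,U)=EW\quad\text{for all integrable }W. \tag{2}
$$

*The functions*

$$
g(\eta)=EG,\qquad q(\eta)=EU=\max_W\{2EW-\mathcal E(W,W)\} \tag{3}
$$

*extend to positive smooth functions on $[0,\infty)$. If $\phi_i=\phi(r_i,v_i)$ with $\langle\phi^2\rangle<\infty$, then for every $\eta\ge0$,*

$$
\frac1N\vec\phi^{\,\rm T}(ZZ^{\rm T}+\eta)^{-1}\vec\phi\ \longrightarrow\ 
g(\eta)\big(\langle\phi^2\rangle-\langle\phi\rangle^2\big)+q(\eta)\langle\phi\rangle^2 . \tag{4}
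$$

*Also, $N^{-1}\vec e^{\,\rm T}(ZZ^{\rm T})^{-2}\vec e\to-q'(0)$. Finally, for some $\lambda_0>0$ depending only on $c$ and $\alpha$,*

$$
G\le\lambda_0^{-1},\qquad EU^2\le\lambda_0^{-2},\qquad |q^{(j)}(\eta)|\le j!\,\lambda_0^{-j-1}\quad(j\ge0). \tag{5}
$$

The proof is in Appendix A. We record three consequences of Eqs. (1) and (2).

First, $\int a\,(\eta+\Phi')=\int b\,(1+\Psi')=1$, and

$$
\int_0^\infty a\,\Phi'\,ds=\alpha\int_{\mathbb R}E\frac{GP}{1+z^2GP}\,\nu(dz)=\alpha[\Psi'].
$$

Hence every solution of Eq. (1) satisfies

$$
[1]=EP=1-\frac{1-\eta\,EG}{\alpha}. \tag{6}
$$

Second, $f_G=a$, so the choice $W=G$ in Eq. (2) gives

$$
q(\eta)=g(\eta)-\alpha[K_GK_U]. \tag{7}
$$

Third, the Cauchy–Schwarz inequality gives

$$
q(\eta)=\mathcal E(U,U)\ge\frac{(\int f_U)^2}{\int a}=\frac{q(\eta)^2}{g(\eta)},
$$

and so $q(\eta)\le g(\eta)$. From now on, $g$ and $q$ without an argument mean $g(0)$ and $q(0)$.

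## IV. Discussion

### A. Comparison with the replica result

Let $\vec c=(1,R)^{\rm T}$, $\vec m=\langle v^{-1/2}(1,r)^{\rm T}\rangle$ and $\mathsf A=\langle v^{-1}(1,r)^{\rm T}(1,r)\rangle$. By (A1), $\mathsf A$ is positive definite. Lagrange multipliers give $2\varepsilon=\vec c^{\,\rm T}\mathsf M^{-1}\vec c$, where $\mathsf M=N^{-1}(\vec e,\vec r)^{\rm T}J^{-1}(\vec e,\vec r)$. Polarizing Eq. (4), we obtain

$$
2\varepsilon\to\vec c^{\,\rm T}\big(g\mathsf A-(g-q)\vec m\vec m^{\rm T}\big)^{-1}\vec c .
$$

Similarly, $2\varepsilon^{\rm OR}\to\alpha\,\vec c^{\,\rm T}\mathsf A^{-1}\vec c$ by the law of large numbers. Since $0\preceq\vec m\vec m^{\rm T}\preceq \mathsf A$,

$$
\alpha q\ \le\ \lim\kappa\ \le\ \alpha g. \tag{8}
$$

By Eq. (1), $E(1/G)=\eta+\alpha\nu(\mathbb R)EP$. Jensen's inequality and Eq. (6) therefore give

$$
g\ge\frac1{\alpha-1}\qquad\text{for every }\alpha>1 .
$$

If $\nu=\delta_0$, then $G$ is constant and $k=0$. In that case $q=g=1/(\alpha-1)$, which recovers the result of Ref. [4].

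### B. Pythagorean theorem of the Sharpe ratio

Take $v_i=1$, and let $R_1$ and $V_1$ be the mean and variance of $r$. Then

$$
2\varepsilon\to\frac1q+\frac{(R-R_1)^2}{gV_1}. \tag{9}
$$

The limiting Sharpe ratio $S(R)=R/\sqrt{2\varepsilon}$ satisfies

$$
S^2(R_1)=qR_1^2,\qquad S^2(\infty)=gV_1,\qquad \sup_RS^2(R)=qR_1^2+gV_1 .
$$

Thus the Pythagorean relation of Ref. [4] survives, but its two legs carry separate factors. The opportunity loss is $\alpha q$ at $R=R_1$ and tends to $\alpha g$ as $R\to\infty$. When $q<g$, as in Section V, it depends on $R$ and on the hyperparameters. The leg at infinity always obeys the Gaussian bound, so Theorem 1 is a statement about the other leg.

### C. Lower bound on the opportunity loss

We now prove Theorem 1(i). Constant trial functions in Eq. (3) give $1/q(\eta)\le\mathcal E(1,1)$. Since $f_1=-a'=a\,(\eta+\Phi')$, integration by parts yields

$$
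\int_0^\infty\frac{f_1^2}{a}\,ds=\eta+\alpha\nu(\mathbb R)EP+\int_0^\infty a\,\Phi''\,ds .
$$

Put $h_\lambda(t)=(1-e^{-\lambda t})/\lambda$ and $h_0(t)=t$, and define

$$
\varphi_z(t)=E\big(G\,h_{z^2G}(t)\big),\qquad 
\Psi_j(t)=\int_{\mathbb R}|z|^j\varphi_z(t)\,\nu(dz).
$$

Then $\Psi_0=\Psi$ and $|K_1|\le\Psi_1$. Evaluating the Laplace transforms gives

$$
-\int_0^\infty a\,\Phi''\,ds=\alpha\int_{\mathbb R}E\frac{z^2GP^2}{1+z^2GP}\,\nu(dz)=\alpha[\Psi_2].
$$

Let $\eta\downarrow0$ along a sequence on which $G$ converges in law. The limit, still called $G$, lies in $(0,\lambda_0^{-1}]$, because $E(1/G)\le\eta+\alpha$. We have $b\le e^{-t}$, $\Psi_2\le1$ and $K_1^2\le t/\lambda_0$. Dominated convergence and Eq. (6) give

$$
\frac1q\le(\alpha-1)\,\nu(\mathbb R)-\alpha\,[\Psi_2-K_1^2],\qquad [1]=1-\frac1\alpha, \tag{10}
$$

where all functions, including $b=e^{-t-\Psi}$, are formed from the limiting $G$.

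For symmetric returns $K_1=0$, so the bracket is nonnegative. For general returns we need the next lemma, whose hypothesis $[1]\ge\frac12$ is exactly $\alpha\ge2$.

Set $\beta_\lambda=(1+\lambda)h_\lambda$ for $\lambda<\infty$, and $\beta_\infty=1$. Let $\mathcal B$ be the cone of Bernstein functions $\int\beta_\lambda\,\Pi(d\lambda)$ on $t>0$, where $\Pi$ is a finite positive measure on $[0,\infty]$. Our $\Psi$ belongs to $\mathcal B$, and it is nonzero because $[1]<1$.

**Lemma 3.** *Let $0\ne\Psi\in\mathcal B$ and $b=e^{-t-\Psi}$. If $[1]\ge\frac12$, then*

$$
[\Psi^2]\le[\Psi],\qquad [1]\,[t\Psi]\le2\,[t]\,[\Psi]. \tag{11}
$$

*The first inequality is strict unless $\Psi(t)\equiv t$.*

The proof is in Appendix B. The first inequality alone settles the case of a single jump size with no Gaussian part. The second allows us to pass to an arbitrary $\nu$.

**Lemma 4.** *If $\alpha\ge2$, then $[\Psi_1^2]\le[\Psi_2]$. The inequality is strict if $\nu(\mathbb R\setminus\{0\})>0$.*

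*Proof.* Only $|z|$ matters, so we may take $z\ge0$. Define a probability measure and two functions by

$$
\pi(dz)=\frac{[\varphi_z]}{[\Psi]}\,\nu(dz)\quad(z<\infty),\qquad 
\rho(z)=\frac{[\Psi\varphi_z]}{[\varphi_z]},\qquad
\chi(\lambda)=\frac{[\Psi h_\lambda]}{[h_\lambda]}.
$$

The function $\Psi$ increases, while $h_\lambda/h_{\lambda'}$ decreases in $t$ when $\lambda>\lambda'$. Chebyshev's association inequality therefore shows that $\chi$ is nonincreasing, with values between

$$
\chi_-=[\Psi]/[1]\qquad\text{and}\qquad\chi_+=[t\Psi]/[t].
$$

We claim that

$$
\rho(z)-\rho(z')\le(\chi_+-\chi_-)\,\frac{z-z'}{z+z'}\qquad(z>z'\ge0). \tag{12}
$$

The number $\rho(z)$ is the mean of $\chi(z^2G)$ under the law of $G$ reweighted by $G[h_{z^2G}]$. This proves the claim for $z'=0$.

For $z'>0$, put $\Lambda=z/z'$. Since $\Lambda^{-2}\le h_{z^2G}/h_{z'^2G}\le1$, the density ratio of the two reweighted laws varies by a factor of at most $\Lambda^2$. As in the Birkhoff–Hopf contraction estimate, their total variation distance is at most

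$$
\max_{0\le x\le1}\Big(\frac{\Lambda^2x}{\Lambda^2x+1-x}-x\Big)=\frac{\Lambda-1}{\Lambda+1}.
$$

Together with $\chi(z^2G)\le\chi(z'^2G)$, this proves Eq. (12).

Multiply Eq. (12) by $z^2-z'^2$ and integrate against $\pi\otimes\pi$ over $z>z'$. The result is

$$
\operatorname{Cov}_\pi(z^2,\rho)\le(\chi_+-\chi_-)\operatorname{Var}_\pi z .
$$

Each $\varphi_z$ increases, so $[\varphi_z\varphi_{z'}]\ge[\varphi_z][\varphi_{z'}]/[1]$. Consequently,

$$
[\Psi\Psi_2-\Psi_1^2]=\frac12\iint(z-z')^2[\varphi_z\varphi_{z'}]\,\nu(dz)\nu(dz')\ge[\Psi]\,\chi_-\operatorname{Var}_\pi z .
$$

Finally, $[\Psi_2]=[\Psi]E_\pi z^2$, $[\Psi\Psi_2]=[\Psi]E_\pi(z^2\rho)$ and $E_\pi\rho=[\Psi^2]/[\Psi]$. Combining these facts gives

$$
\frac{[\Psi_2-\Psi_1^2]}{[\Psi]}\ \ge\ \Big(1-\frac{[\Psi^2]}{[\Psi]}\Big)E_\pi z^2+(2\chi_--\chi_+)\operatorname{Var}_\pi z .
$$

Both coefficients are nonnegative by Eq. (11). If $\nu$ charges $\mathbb R\setminus\{0\}$, then $\Psi$ is strictly concave and $E_\pi z^2>0$, so the first term is positive. ∎

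In both cases of Theorem 1(i), we now know that $[\Psi_2-K_1^2]\ge0$, strictly if $\nu$ charges $\mathbb R\setminus\{0\}$. If $\nu$ charges $\pm\infty$, then $\nu(\mathbb R)<1$. Equation (10) thus gives $q>1/(\alpha-1)$ whenever $\nu\ne\delta_0$.

By Section IV A, the limit of $\kappa$ equals $\alpha/(\alpha-1)$ if $\nu=\delta_0$ and exceeds it otherwise. This holds along every subsequence on which $\nu_N$ converges, which proves Theorem 1(i). ∎

## V. A market with one-sided jumps

In this section we show that the threshold cannot be lowered. Take $v_i=1$, any $r_i$ allowed by (A1), and $R=\langle r\rangle$. Fix $0<\omega<1$ and $\gamma>0$, and let

$$
\xi=\sqrt{1-\omega}\;\zeta-\gamma\sqrt N\,(\ell-E\ell).
$$

Here $\zeta$ is standard Gaussian, and $\ell$ is an independent Poisson variable of mean $\omega/(N\gamma^2)$. Downward jumps carry the share $\omega$ of the variance, and $\nu=(1-\omega)\delta_0+\omega\delta_{-\gamma}$. By Jensen's inequality, (A2) holds with $c=\sqrt{2(1-\omega)/\pi}$. Hence $\lambda_0$ does not depend on $\gamma$.

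**Proposition 5.** *In this market, for fixed $\alpha>1$ and $\omega$, as $\gamma\to0$,*

$$
\lim_{N\to\infty}\kappa=\frac{\alpha}{\alpha-1}\Big(1+\omega\gamma^2\,\frac{\alpha-2\omega}{\alpha^2}+o(\gamma^2)\Big), \tag{13}
$$

$$
\lim_{N\to\infty}\frac{\varepsilon'}{\varepsilon^{\rm OR}}=\frac{\alpha}{\alpha-1}\Big(1+\omega\gamma^2\,\frac{\alpha^2-(1+4\omega)\alpha+6\omega}{\alpha^3}+o(\gamma^2)\Big). \tag{14}
$$

*Proof.* Write $\vec w^*=J^{-1}\big(\theta_1\vec e+\theta_2(\vec r-R\vec e)\big)$. Equation (4) gives $\theta_1\to1/q$ and $\theta_2\to0$. The two limits are therefore $\alpha q$ and $-q'(0)/q^2$. All estimates below are uniform in $0<\eta\le1$.

By Eqs. (1) and (6), $1/G$ has mean $A=\alpha-1+\eta+\eta g(\eta)$, and its $n$th cumulant is $\alpha\omega\gamma^{2n-2}EP^n$ for $n\ge2$. Likewise, $1/P$ has mean $1+g(\eta)$ and variance $\omega\gamma^2EG^2$. Since $1/G\ge\lambda_0$ and $1/P\ge1$, both $G$ and $P$ have variance $O(\gamma^2)$. Taylor's formula gives

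$$
g(\eta)=\frac1A+\frac{\alpha\omega\gamma^2EP^2}{A^3}+O(\gamma^4).
$$

Let $G_0(\eta)>0$ solve $G_0(\alpha-1+\eta+\eta G_0)=1$, and put $P_0=1/(1+G_0)$. The map $x\mapsto x-1/(\alpha-1+\eta+\eta x)$ has derivative at least $1$. It follows first that $g(\eta)=G_0+O(\gamma^2)$ and $EP=P_0+O(\gamma^2)$, and then that

$$
g(\eta)=G_0+\omega\gamma^2\frac{\alpha P_0^2G_0^3}{1+\eta G_0^2}+O(\gamma^4).
$$

Next, $K_W(t)=-\omega\gamma\,t\,E(WG)+O(\gamma^3t^2)$ for $W=G$ and $W=U$. We have $[t^2]=2EP^3$, and Eq. (5) gives $E(UG)=q(\eta)g(\eta)+O(\gamma)$. Equation (7) now yields

$$
q(\eta)=G_0+\omega\gamma^2\frac{\alpha P_0^2G_0^3}{1+\eta G_0^2}-2\omega^2\gamma^2\alpha P_0^3G_0^4+O(\gamma^3). \tag{15}
$$

By Eq. (5), the fourth $\eta$-derivative of the remainder is bounded uniformly in $\gamma\le1$. A four-point difference formula with step $\gamma^{3/4}$ shows that its first derivative at $0$ is $O(\gamma^{9/4})$. We may therefore differentiate Eq. (15) at $\eta=0$ with error $o(\gamma^2)$.

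At $\eta=0$, with $h=1/\alpha$,

$$
G_0=\frac h{1-h},\qquad P_0=1-h,\qquad 
\frac{G_0'}{G_0}=-\frac{G_0}{1-h},\qquad \frac{P_0'}{P_0}=G_0^2 .
$$

Substitution gives

$$
q=G_0\big(1+\omega\gamma^2h(1-2\omega h)\big)+o(\gamma^2),
$$

$$
-q'(0)=\frac{G_0^2}{1-h}\Big(1+\omega\gamma^2h\big(3-h-2\omega h(4-3h)\big)\Big)+o(\gamma^2).
$$

Equations (13) and (14) follow. ∎

For $1<\alpha<2$, choose $\alpha/2<\omega<1$ and then a small $\gamma$. The correction in Eq. (13) is negative, which proves Theorem 1(ii). If the jumps were instead given independent random signs, the Stieltjes transform $g(\eta)$ would not change, but Theorem 1(i) would apply. Thus two markets with the same limiting spectrum can have opportunity losses on opposite sides of the Gaussian value.

As $\omega\to1$, the numerator in Eq. (14) tends to $(\alpha-2)(\alpha-3)$. Hence, for every $2<\alpha<3$, there is a market with jumps in which the optimal portfolio has a strictly smaller limiting out-of-sample risk than in the Gaussian market with the same means and variances.

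## VI. Conclusion and future work

Under (A1) and (A2), we determined the limiting opportunity loss in terms of the jump measure $\nu$. The value $\alpha/(\alpha-1)$ is its minimum over all admissible markets if and only if $\alpha\ge2$. Below the threshold the bound fails because of skewness, which the limiting spectrum does not record.

Several questions remain open. We have not found the least value of $\kappa$ for $\alpha<2$, nor the exact range of $\alpha$ in which Gaussian returns minimize $\varepsilon'$. Our proof uses the lower bound on $E|\xi|$, and Lemma 4 uses the fact that all assets share one standardized law. Finally, as in Ref. [4], the risk is centered at the true means. Centering at the sample means is a different problem, and we make no claim about its threshold.

## Appendix A: Cavity calculation

We prove Theorem 2. Fix $\eta>0$ and put

$$
\mathsf G=(ZZ^{\rm T}+\eta)^{-1},\quad 
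\mathsf P=\eta(Z^{\rm T}Z+\eta)^{-1},\quad 
\vec u=\mathsf G\vec e,\quad \vec y=Z^{\rm T}\vec u,\quad Q=\vec e^{\,\rm T}\vec u .
$$

Then $|\vec u|^2\le N/\eta^2$ and $|\vec y|^2\le Q\le N/\eta$. By exchangeability, $u_1$ and $y_1$ are bounded in $L^2$.

**Step 1: Removing an asset or a period.** Let $\vec z$ be the first row of $Z$, and let tildes denote quantities computed without that row. Block inversion gives

$$
\mathsf G_{11}^{-1}=\eta+\vec z^{\,\rm T}\tilde{\mathsf P}\vec z,\qquad 
u_1=\mathsf G_{11}(1-\vec z^{\,\rm T}\tilde y),\qquad 
\vec y-\tilde y=u_1\tilde{\mathsf P}\vec z,
$$

$$
|\vec y-\tilde y|^2\le Q-\tilde Q=\mathsf G_{11}(1-\vec z^{\,\rm T}\tilde y)^2 .
$$

Let $\vec x$ be the first column of $Z$, and let hats denote quantities computed without that column. The Sherman–Morrison formula gives

$$
\mathsf P_{11}^{-1}=1+\vec x^{\,\rm T}\hat{\mathsf G}\vec x,\qquad 
y_1=\mathsf P_{11}\,\vec x^{\,\rm T}\hat u,\qquad 
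\hat u-\vec u=y_1\hat{\mathsf G}\vec x,
$$

$$
\eta|\vec u-\hat u|^2\le\hat Q-Q=\mathsf P_{11}(\vec x^{\,\rm T}\hat u)^2 .
$$

Here $\mathsf G_{11}^{-1}$ and $\mathsf P_{11}^{-1}$ are reciprocals of diagonal entries. These reciprocals, as well as $Q-\tilde Q$ and $\hat Q-Q$, have bounded means.

The matrices $\tilde{\mathsf P}-\mathsf P$ and $\hat{\mathsf G}-\mathsf G$ are positive semidefinite of rank at most one, so their traces are at most $1$ and $1/\eta$. By exchangeability, removing the row changes $(\mathsf P_{11},y_1,Q/N)$ by $o(1)$ in $L^2$. The same holds for $(\mathsf G_{11},u_1,Q/N)$ when the column is removed.

**Step 2: Limit equations.** Pass to a subsequence along which $(\mathsf G_{11},u_1,Q/N)$ and $(\mathsf P_{11},y_1,Q/N)$ converge in law, to $(G,u,T)$ and $(P,y,T)$ respectively. Step 1 shows that $G,P>0$. In expressions containing both triples, we take the triples to be independent. Let $F_N$ be either $1$ or $Q/N$, and let $F$ be the corresponding limit, $1$ or $T$.

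For $s>0$, Step 1 gives

$$
E\big(F_Nu_1\mathsf G_{11}^{-1}e^{-s/\mathsf G_{11}}\big)
=e^{-\eta s}E\big(\tilde F_N(1-\vec z^{\,\rm T}\tilde y)\,e^{-s\vec z^{\rm T}\tilde{\mathsf P}\vec z}\big)+o(1).
$$

The off-diagonal part of $\vec z^{\,\rm T}\tilde{\mathsf P}\vec z$ has second moment at most $2p/N^2$. It can be dropped by the Cauchy–Schwarz inequality.

Define $\psi_N$ and $k_N$ from $\nu_N$. They converge locally uniformly to $\psi$ and $k$, because their integrands extend jointly continuously to $z\in[-\infty,\infty]$. Since $Ez_\mu=0$,

$$
E\,e^{-sz_\mu^2}=1-\frac{\psi_N(s)}N,\qquad E\big(z_\mu e^{-sz_\mu^2}\big)=-\frac{k_N(s)}N .
$$

After we integrate over $\vec z$, the right-hand side above becomes

$$
e^{-\eta s}E\Big(\tilde F_N\Big(1+\frac1N\sum_\mu\tilde y_\mu k_N(s\tilde{\mathsf P}_{\mu\mu})\Big)e^{-\Phi_N}\Big)+o(1),\qquad 
\Phi_N=\frac1N\sum_\mu\psi_N(s\tilde{\mathsf P}_{\mu\mu}).
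$$

The function $\psi_N$ is $1$-Lipschitz, so resampling one row changes $\Phi_N$ by at most $2s/N$. The Efron–Stein inequality gives $\operatorname{Var}\Phi_N=O(1/N)$, and hence $\Phi_N\to\Phi(s)$. The same computation without the prefactor gives the first line of Eq. (1). With the prefactor, exchangeability gives

$$
f_{U_F}(s)=a(s)\big(EF+\alpha E(Fy\,k(sP))\big),\qquad U_F:=E(Fu\mid G). \tag{A.1}
$$

For the column, the off-diagonal part of $\vec x^{\,\rm T}\hat{\mathsf G}\vec x$ has second moment at most $2/(N\eta^2)$. Resampling one column changes $N^{-1}\sum_i\psi_N(t\hat{\mathsf G}_{ii})$ by at most $2t/(N\eta)$. The same argument therefore gives the second line of Eq. (1), together with

$$
E\big(Fy\,P^{-1}e^{-t/P}\big)=-b(t)K_{U_F}(t). \tag{A.2}
$$

It also gives $N^{-1}\operatorname{tr}\mathsf G\to EG$.

**Step 3: Variational formula and self-averaging.** Changing variables, we have

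$$
\int_0^\infty G^{-1}e^{-s/G}k(sP)\,ds=\int_0^\infty e^{-x}k(xGP)\,dx=\int_0^\infty P^{-1}e^{-t/P}k(tG)\,dt .
$$

Multiply Eq. (A.1) by $f_W/a$ and integrate. This identity and Eq. (A.2) give

$$
\mathcal E(W,U_F)=EF\cdot EW. \tag{A.3}
$$

All integrals converge absolutely because $|k(s)|\le\sqrt s$.

For $F=1$, this is Eq. (2) with $U=U_1$. The maximum formula in Eq. (3) then follows from $\mathcal E(W-U,W-U)\ge0$.

Computing $\mathcal E(U,U_T)$ from Eq. (A.3) in both orders gives $E(Tu)=ET\cdot Eu$. By exchangeability, $Eu=ET$ and $E(Tu)=ET^2$. Thus $T$ is constant, and $Q/N\to q(\eta)$.

**Step 4: Uniqueness.** The first line of Eq. (1) says that $1/G$ is distributed as

$$
\eta+\alpha\nu(\{0\})EP+\sum_jz_j^2P_j .
$$

Here $\{z_j\}$ is a Poisson process of intensity $\alpha z^{-2}\nu(dz)$ on $\mathbb R\setminus\{0\}$, and the $P_j$ are independent copies of $P$. The second line has the same form. Each of the two maps therefore reverses the stochastic order.

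Iterating their composition from $G\equiv1/\eta$ produces a decreasing sequence of laws. Its limit is a solution $(G^+,P^+)$ such that $G^+\ge G$ and $P^+\le P$ stochastically, for every solution $(G,P)$. By Eq. (6),

$$
0\le\alpha(EP-EP^+)=\eta(EG-EG^+)\le0 .
$$

The laws therefore coincide. They determine $q(\eta)$ through Eq. (3), so the limits do not depend on the subsequence chosen in Step 2.

**Step 5: General vectors.** Write $\phi_i=\langle\phi\rangle+\phi_i^\circ$ and condition on $Z$. The term $N^{-1}\sum_i\phi_i^\circ u_i$ and the off-diagonal sum $N^{-1}\sum_{i\ne j}\phi_i^\circ\mathsf G_{ij}\phi_j^\circ$ have mean zero and variance $O(1/N)$. The weights $\mathsf G_{ii}$ are bounded, so truncation shows that

$$
N^{-1}\sum_i\mathsf G_{ii}\big((\phi_i^\circ)^2-\langle(\phi^\circ)^2\rangle\big)\to0\quad\text{in }L^1 .
$$

This proves Eq. (4) for $\eta>0$.

**Step 6: Removing $\eta$.** We use Theorem 1 of Tikhomirov [14]. For $\beta>0$ and $\delta>1$, there are $C_1,C_2,p_0>0$, depending only on $\beta$ and $\delta$, with the following property. Suppose that $p\ge\max(p_0,\delta N)$, and that a $p\times N$ matrix has i.i.d. entries satisfying $\sup_x\Pr(|\xi-x|\le d)\le1-\beta$ for some $d>0$. Then its least singular value exceeds $C_1d\sqrt p$ with probability at least $1-e^{-C_2p}$.

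For an independent copy $\xi'$, (A2) gives $E|\xi-\xi'|\ge c$. The Paley–Zygmund inequality gives $\Pr(|\xi-\xi'|>c/2)\ge c^2/8$, and hence

$$
\sup_x\Pr(|\xi-x|\le c/4)^2\le1-c^2/8 .
$$

Thus $ZZ^{\rm T}\succeq\lambda_0$ with probability tending to one, for some $\lambda_0=\lambda_0(c,\alpha)>0$.

On this event, the $j$th $\eta$-derivative of $\mathsf G$ has norm at most $j!\,\lambda_0^{-j-1}$ for all $\eta\ge0$. By the Arzelà–Ascoli theorem, the convergence already proved for $\eta>0$ extends to $\eta\ge0$ and to all derivatives. The bounds in Eq. (5) follow, using Fatou's lemma and Jensen's inequality for $U$. Finally, Jensen's inequality gives $EQ/N\ge1/(\eta+p/N)$ and $E\mathsf G_{11}\ge1/(\eta+p/N)$, so both limits are positive. ∎

## Appendix B: Two inequalities for Bernstein functions

We prove Lemma 3. Put

$$
\mathcal F_1=\frac{[\Psi^2]}{[\Psi]},\qquad \mathcal F_2=\frac{[1]\,[t\Psi]}{[t]\,[\Psi]} .
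$$

We must show that $\mathcal F_1\le1$ and $\mathcal F_2\le2$. We first reduce to a single exponential by counting sign changes, in the manner of the theory of Chebyshev systems [15]. We then treat that case by a recurrence.

**Step 1: Maximizers exist.** Fix $L\in[\frac12,1)$. The function $\beta_\lambda(t)$ is continuous in $\lambda\in[0,\infty]$, and

$$
\min(1,t)\le\beta_\lambda(t)\le1+t .
$$

The measures $\Pi$ with $[1]=L$ therefore have bounded mass. By dominated convergence, they form a weakly compact set on which $\mathcal F_1$ and $\mathcal F_2$ are continuous.

**Step 2: Every maximizer is a multiple of some $\beta_\lambda$.** Let $\Psi$ maximize one of the two functionals on this set. We may assume that $\Psi$ is not constant, so that it is strictly increasing.

Since $b$ depends on $\Psi$, a variation $\Xi$ of $\Psi$ changes $b$ by $-\Xi b$ to first order. Direct differentiation shows that, whenever $[\Xi]=0$, the derivative of $\log\mathcal F_j$ in the direction $\Xi$ is a negative multiple of $[\Xi AB]$, where

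$$
\begin{aligned}
A&=\Psi-[\Psi^2]/[\Psi], & B&=\Psi-2 &&(j=1),\\
A&=t-[t\Psi]/[\Psi], & B&=\Psi-1-[t\Psi]/[t] &&(j=2).
\end{aligned}
$$

In both cases $A$ and $B$ are strictly increasing and $[\Psi A]=0$. Hence $C=[\Psi AB]/[\Psi]$ is a strictly positive covariance. Put $\Gamma=AB-C$.

For $\Xi\in\mathcal B$ and small $\epsilon\ge0$, the implicit function theorem gives a curve $(1-x(\epsilon))\Psi+\epsilon\Xi$ in $\mathcal B$ that preserves $[1]$, with $x(0)=0$ and $x'(0)=[\Xi]/[\Psi]$. Maximality and the definition of $C$ give

$$
[\Xi\Gamma]\ge0\quad\text{for all }\Xi\in\mathcal B,\qquad[\Psi\Gamma]=0. \tag{B.1}
$$

The product $AB$ decreases while both factors are negative, increases once both are positive, and is nonpositive in between. Thus $\Gamma<0$ on an interval $(t_1,t_2)$ and $\Gamma>0$ outside its closure. By Eq. (B.1), this interval is not all of $(0,\infty)$.

We now choose a multiple $\Xi$ of some $\beta_\lambda$ such that $D=\Psi-\Xi$ satisfies $D\Gamma\ge0$.

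- If $t_1=0$, take $\Xi=\Psi(t_2)$.
- If $t_2=\infty$, take $\Xi=t\,\Psi(t_1)/t_1$ and use concavity.
- Otherwise, note that $1<\Psi(t_2)/\Psi(t_1)\le t_2/t_1$. By continuity in $\lambda$, some multiple $\Xi$ of a $\beta_\lambda$ with $\lambda<\infty$ agrees with $\Psi$ at $t_1$ and $t_2$.

In the last case, $e^{\lambda t}D'(t)$ is a positive mixture of exponentials minus a constant, so it is convex. Since $D(0+)\ge0=D(t_1)=D(t_2)$, there are $s_1<t_1<s_2<t_2$ with $D'(s_1)\le0=D'(s_2)$. By convexity, $D$ is nondecreasing on a possibly empty initial interval, then nonincreasing on an interval that contains $s_1$ and ends at $s_2$, and nondecreasing afterwards. Hence $D\le0$ on $[t_1,t_2]$ and $D\ge0$ elsewhere, as required.

Equation (B.1) now gives $0\le[D\Gamma]=-[\Xi\Gamma]\le0$. Therefore $\Psi=\Xi$.

**Step 3: The endpoints.** If $\Psi$ is constant, then $\mathcal F_1=\Psi\le\log2$ and $\mathcal F_2=1$. If $\Psi=xt$, then $x\le1$, $\mathcal F_1=2x/(1+x)$ and $\mathcal F_2=2$.

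It remains to prove $\mathcal F_1<1$ and $\mathcal F_2\le2$ for $\Psi=m(1-e^{-\lambda t})$ with $0<\lambda<\infty$. The strictness assertion then also follows, because any function with $\mathcal F_1=1$ is a maximizer.

**Step 4: A recurrence.** Rescale time, and put $\theta=1/\lambda$, $\sigma=m+\theta$ and

$$
\Psi=m(1-e^{-t}),\qquad I_n=\int_0^\infty\Psi^ne^{-\theta t-\Psi}dt,\qquad 
c_n=\frac{I_n}{I_{n-1}},\qquad d_n=c_{n+1}-c_n .
$$

Then $L=\theta I_0$ and $\mathcal F_1=c_2$. The $c_n$ increase strictly by the Cauchy–Schwarz inequality and are less than $m$. Thus $d_n>0$ and $d_n\to0$.

Integrate the derivative of $\Psi^ne^{-\theta t-\Psi}$, using $\Psi'=m-\Psi$. This gives

$$
\frac1{I_0}=\sigma-c_1,\qquad c_nD_n=nm,\qquad D_n:=\sigma+n-c_{n+1}>0\quad(n\ge1). \tag{B.2}
$$

Since $xe^{-x}\le1/e$, we have $c_1\le1/(eL)<1$. The condition $L\ge\frac12$ becomes

$$
2m\le\sigma+c_1<\sigma+1. \tag{B.3}
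$$

The first difference of Eq. (B.2) is

$$
m=d_nD_n+c_{n+1}(1-d_{n+1}).
$$

At an index where $d_n$ is largest, it gives $d_n(\sigma+n-2c_{n+1})\le m-c_{n+1}$. By Eq. (B.3), $\sigma+n-2c_{n+1}>2(m-c_{n+1})>0$. Hence

$$
d_n\le\tfrac12\qquad\text{for all }n\ge1. \tag{B.4}
$$

**Step 5: The first inequality.** For $n\ge2$, the second difference of Eq. (B.2) is

$$
c_n(d_{n+1}-d_n)=D_n(d_n-d_{n-1})+d_n(1-d_{n+1})+d_{n-1}(1-d_n).
$$

The last two terms are positive by Eq. (B.4). If $d_2\ge d_1$, the sequence $d_n$ would therefore increase forever, contrary to $d_n\to0$. So $c_1<2c_2-c_3$. Equations (B.2) and (B.3) now give

$$
c_2(\sigma+2-c_3)=2m\le\sigma+c_1<\sigma+2c_2-c_3 .
$$

This says that $(c_2-1)(\sigma-c_3)<0$. Since $c_3<m<\sigma$, we conclude that $\mathcal F_1=c_2<1$.

**Step 6: The second inequality.** At fixed $m$, put $\tau_n=-\partial_\theta\log I_n$ and $\Delta_n=\tau_n-\tau_{n-1}$. The number $\tau_n$ is the mean of $t$ under the weight defining $I_n$. Hence $\Delta_n\ge0$ and $\mathcal F_2=\tau_1/\tau_0$. Differentiating Eq. (B.2) gives

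$$
\tau_0=\frac{1+c_1\Delta_1}{\sigma-c_1},\qquad D_n\Delta_n=1+c_{n+1}\Delta_{n+1}.
$$

Thus $\mathcal F_2\le2$ is equivalent to $(\sigma-2c_1)\Delta_1\le1$.

Suppose that this fails. By Eq. (B.4), $c_{n+1}-c_1\le n/2$, so

$$
c_{n+1}(\Delta_{n+1}-\Delta_n)=(\sigma+n-2c_{n+1})\Delta_n-1\ \ge\ (\sigma-2c_1)\Delta_n-1 .
$$

By induction $\Delta_n$ increases, and so $\tau_n\ge n\Delta_1$ with $\Delta_1>0$.

On the other hand, Jensen's inequality gives $e^{\theta\tau_n/2}\le2m^n/(\theta I_n)$. Since $I_n^{1/n}\to m$, this forces $\tau_n=o(n)$. The contradiction proves $\mathcal F_2\le2$. ∎
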